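# NONINTEGRAL EXPONENTS FOR APPROXIMATING THE MAXIMUM OF A SUBMODULAR SET FUNCTION OVER A MATROID

Claude

*Autonomous unpublished manuscript*

Let $z$ be a nondecreasing submodular function on an $n$-element set, with $z(\emptyset)=0$. We consider the maximization of $z$ over a known matroid of fixed rank $K\ge2$. Algorithms may be randomized and are charged only for the function values they use. For a cardinality constraint, Nemhauser and Wolsey showed that the cost of a guarantee rises through the integral powers $n,n^2,\dots,n^K$. We ask whether the exponents remain integers for matroids, and show that they do not when $K\ge3$.

We first locate the ratio $\beta_K$ beyond which nothing is essentially cheaper than complete enumeration. Every smaller ratio can be guaranteed with $O(n^{K-\delta})$ function values for some $\delta>0$, and every larger ratio requires $\Omega(n^K)$. The number $\beta_K$ is the limit of an explicit sequence of linear programs, and

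$$\beta_2=\frac{1+1/e}{2},\qquad \lim_{K\to\infty}K(1-\beta_K)=\frac{\sqrt5-1}{2}.$$

Our main result is that, for $K\ge3$, the optimal exponent takes infinitely many values between $K-1$ and $K$ as the ratio increases to $\beta_K$. For $K=2$, on the other hand, every ratio below $\beta_2$ costs only $O(n\log n)$.

## 1. Introduction

Let $N=\{1,\dots,n\}$. Throughout, $z$ is a real function on the subsets of $N$ that vanishes at $\emptyset$, is nondecreasing, and is *submodular*: $z(S)+z(T)\ge z(S\cup T)+z(S\cap T)$. We write $S+a$ for $S\cup\{a\}$. For fixed $K\ge2$ we study the family of problems

$$Z=\max\{z(S): S\text{ independent in }M\},\qquad M\text{ a matroid of rank }K\text{ on }N. \tag{$\mathcal M_K$}$$

An *algorithm* knows $M$, may make random choices, and learns about $z$ by requesting function values. It has *performance measure* at least $\beta$ if, on every instance, it returns an independent set of expected value at least $\beta Z$. Its *cost* is the largest expected number of requests on an instance of size $n$. Other computation is free. The *exponent* $c_K(\beta)$ is the infimum of the numbers $c$ for which performance $\beta$ can be had at cost $O(n^c)$. Implied constants may depend on $K$ and $\beta$. Evaluating all bases shows that $c_K(\beta)\le K$.

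Nemhauser and Wolsey [7] settled the case of the constraint $|S|\le K$. Put

$$\alpha_K^q=1-\frac{K-q}{K}\left(1-\frac1{K-q}\right)^{K-q}.$$

For $1\le q\le K-1$, each ratio in $(\alpha_K^{q-1},\alpha_K^q]$ costs $\Theta(n^{q+1})$. Their counting argument applies to randomized algorithms as well. Thus a budget of $n^{q+1.99}$ buys no more than a budget of order $n^{q+1}$, and order $n^K$ is needed precisely above $1-1/(2K)$.

The integers here have a simple source: an algorithm improves by guessing one more element of an optimal set, and each guess costs a factor $n$. Elements can be guessed in the same way in any matroid. It is therefore natural to ask whether $c_K$ also takes only integral values.

For matroids the ratio $1-1/e$ was reached by Calinescu, Chekuri, Pál and Vondrák [2]. The algorithm of Filmus and Ward [4] gives $1-1/e-\varepsilon$ at nearly linear cost when $K$ is fixed; see [6] and [8] for recent work on fixed rank and on the number of requests. Enumerating $K-2$ elements before applying such an algorithm gives $1-2/(eK)-\varepsilon$ at cost $n^{K-1+o(1)}$. These results place the best ratio available at cost $o(n^K)$ between $1-2/(eK)$ and $1-1/(2K)$. We know of no earlier determination of this ratio for any $K\ge2$, and of no earlier proof that a nonintegral exponent occurs.

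In §2 we define $\beta_K$ and obtain every smaller ratio with an exponent below $K$. The algorithm discards bases in large groups without evaluating them. §3 describes the functions used for the lower bounds; their properties are verified in an Appendix. The main results are in §4. There we show that ratios above $\beta_K$ cost $\Omega(n^K)$ and that, for $K\ge3$, the positive number $K-c_K(\beta_K-\varepsilon)$ lies between two negative powers of $\log(1/\varepsilon)$ when $\varepsilon$ is small. §5 discusses what remains open.

Several of our tools are borrowed. Hiding an optimal set in a function that is constant on large sets is the method of [7]. Symmetrization is central to Vondrák's lower bounds [9], and linear programs were used to design the algorithm of [4]. Functions of the numbers of elements in the parts of a partition matroid appear in the streaming lower bound of Huang, Kakimura, Mauras and Yoshida [5]. Balcan and Harvey [1] built submodular functions from sparse random families. The counting of complete $K$-partite subhypergraphs, and their avoidance by random choice, go back to Erdős [3].

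## 2. The elimination algorithm

We begin with the constants. Let $m_s=1+\lfloor s/(K-1)\rfloor$ for $s\ge0$, and let $m_{-1}=1$. The *drop* of a function $w$ at $j$ is $w(j)-w(j+1)$, so $w$ is convex when its drops are nonincreasing.

A *chain of length* $H\ge1$ is a sequence $w_0,\dots,w_H$ of nonnegative nonincreasing functions. The domain of $w_s$ is $\{0,\dots,m_s+1\}$ for $s<H$, and that of $w_H$ is $\{0,\dots,m_{H-1}\}$. For each $s<H$ we require

$$w_s\text{ is convex}, \tag{2.1}$$

$$w_s(j)-w_s(j+1)\ge w_{s+1}(j),\qquad 0\le j\le m_s, \tag{2.2}$$

$$w_s(m_s+1)=w_{s+1}(m_s). \tag{2.3}$$

No value in a chain exceeds $w_0(0)$. Let $g_H$ be the maximum of $w_0(1)$ over chains of length $H$ with $w_0(0)=1$. This is a linear program. Since a chain can be shortened, $g_H$ is nonincreasing in $H$. Define

$$\gamma_K=\lim_{H\to\infty}g_H,\qquad \beta_K=1-\gamma_K/K.$$

**LEMMA 2.1.** (a) *There is a constant $C$ such that $2^{-CH^2}\le g_H-\gamma_K\le2^{-H}$ for all $H$.*

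(b) *$\gamma_2=1-1/e$.*

(c) *If $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers, then*

$$F_{2K+1}/F_{2K+2}\le\gamma_K\le F_{2K-1}/F_{2K}.$$

*In particular $\gamma_K\to(\sqrt5-1)/2$.*

The proof is in the Appendix.

From now on $L\ge3$ is an integer and $H=(K-1)(L-1)+1$. Let $y^s$ be the integer vector with $K-1$ coordinates, taken up to order, whose coordinates sum to $K-1+s$ and differ by at most one. Its least coordinate is $m_s$, and raising a least coordinate by one gives $y^{s+1}$. Also $y^0=(1,\dots,1)$ and $y^{H-1}=(L,\dots,L)$. Unit vectors are denoted by $\mathbf e_i$.

**LEMMA 2.2.** *Let $U$ be nonnegative and nonincreasing on $\{0,\dots,L+1\}^K$. Suppose that*

$$U(x)+U(x+\mathbf e_i+\mathbf e_k)\ge U(x+\mathbf e_i)+U(x+\mathbf e_k) \tag{2.4}$$

*whenever the terms are defined, $i=k$ included. Suppose also that*

$$U(x)\ge U(x+\mathbf e_i)+U(x+\mathbf e_k) \tag{2.5}$$

*whenever $i\ne k$, $x\in\{0,\dots,L\}^K$, and $x_l\ge1$ for all $l\ne i,k$. Then $U(1,\dots,1)\le g_HU(0)/K$.*

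PROOF. By averaging over permutations of the coordinates we may assume that $U$ is symmetric. Put $w_s(j)=U(j,y^s)$. Conditions (2.1) and (2.2) follow from (2.4) and (2.5). Condition (2.3) holds because $(m_s+1,y^s)$ is a rearrangement of $(m_s,y^{s+1})$.

Let $h_i$ be the value of $U$ at a vector of $i$ ones and $K-i$ zeros. Since $w$ is a chain, $h_K\le g_Hh_{K-1}$. By (2.4) the sequence $h_i$ is convex, and by (2.5) $h_{K-2}-h_{K-1}\ge h_{K-1}$. Hence $h_0\ge Kh_{K-1}$. ∎

The algorithm works with a target $V>0$ and the shortfall $u(S)=V-\min\{z(S),V\}$. Since $\min\{z,V\}$ is nondecreasing and submodular,

$$u(Y)+u(Y+a+b)\ge u(Y+a)+u(Y+b)\qquad\text{for all }Y,a,b. \tag{2.6}$$

Call a base $B$ *good* if $u(B)\le g_HV/K$. Say that a set $X$ *excludes* $B$ if, for some distinct $a,b\in B$,

$$u(Y)<u(Y+a)+u(Y+b),\qquad\text{where }Y=X\cup(B\setminus\{a,b\}).$$

By (2.6), a base with $z(B)\ge V$ is never excluded. Each set in the test consists of $X$ and at most $K-1$ further elements. So $O(n^{K-1})$ function values identify all the bases that a given $X$ excludes.

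Let $\Gamma\subseteq N^K$ be a set of ordered bases. An *$\ell$-box* is a $K\times\ell$ array of elements, repetitions allowed, all of whose $\ell^K$ *transversals* (one entry from each row) lie in $\Gamma$. Let $t_\ell$ be the fraction of the $n^{K\ell}$ arrays that are boxes. Jensen's inequality, applied once for each row, gives $t_\ell\ge t_1^{\ell^K}$. In particular $t_{2L}/t_L\ge t_1^{(2L)^K}$ when $\Gamma\neq\emptyset$. Thus some $\ell\in\{L+1,\dots,2L\}$ satisfies

$$t_\ell/t_{\ell-1}\ge t_1^D,\qquad D=2^KL^{K-1}. \tag{2.7}$$

The algorithm is as follows.

*initialization.* Let $\Gamma$ be the set of all ordered bases.

*iteration.* While $t_1>n^{-1/(D+1)}$, choose $\ell$ as in (2.7), and draw an $\ell$-box and an $(\ell-1)$-box uniformly and independently. If the first has a good transversal, return it. Otherwise delete from $\Gamma$ every base excluded by some set of entries of the second.

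*completion.* Evaluate all members of $\Gamma$ and return the best, or any base if $\Gamma$ is empty.

**THEOREM 2.1.** *For every $\beta<1-g_H/K$ there is an algorithm for $\mathcal M_K$ of cost $O(n^{K-1/(D+1)})$ that always returns a base of value at least $\beta Z$.*

PROOF. We first show that every $\ell$-box with $\ell>L$ has either a good transversal, or a transversal that is excluded by a set of entries in the remaining positions.

Suppose there is no transversal of the second kind. Choose $x_i$ distinct positions at random in row $i$, for each $i$. Let $Y$ be the set of their entries and $U(x)$ the expectation of $u(Y)$. Then (2.6) gives (2.4). For (2.5), choose one more position in each of rows $i$ and $k$, with entries $a$ and $b$. Complete these two positions to a transversal by taking one previously chosen position in each other row. The entries in the other chosen positions do not exclude this transversal, so $u(Y)\ge u(Y+a)+u(Y+b)$. Taking expectations gives (2.5). By Lemma 2.2 the average shortfall of a transversal is at most $g_HV/K$, so one of them is good.

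Now regard $\Gamma$ as emptied when a base is returned, and consider one iteration. If at least half of the $\ell$-boxes have a good transversal, the expected decrease of $|\Gamma|$ is at least $t_1n^K/2$. Otherwise at least half of them split into a transversal $B$ and an $(\ell-1)$-box, some set of whose entries excludes $B$. Each such pair comes from at most $\ell^K$ boxes. The expected decrease is then at least

$$\frac{t_\ell\, n^{K\ell}}{2\ell^K\,t_{\ell-1}\,n^{K(\ell-1)}}\ge\frac{t_1^Dn^K}{2(2L)^K}.$$

In both cases it is $\Omega(n^{K-D/(D+1)})$. Hence the expected number of iterations is $O(n^{D/(D+1)})$. Each uses $O(n^{K-1})$ function values, and the completion uses at most $n^{K-1/(D+1)}$.

If $V\le Z$, an optimal base is never deleted, so the base returned is good and has value at least $(1-g_H/K)V$. To find a suitable target, let $z_1$ be the largest value of an independent singleton. Then $z_1\le Z\le Kz_1$, and we may assume $z_1>0$. Run the algorithm for each $V=z_1(1+\xi)^i\le Kz_1$, $i\geq0$, and keep the best base. Its value is at least $(1-g_H/K)Z/(1+\xi)$, which is at least $\beta Z$ for a small fixed $\xi>0$. ∎

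In rank two the sampled array need not be a box, and this saves a power of $n$.

**THEOREM 2.2.** *For every $\beta<\beta_2$ there is an algorithm for $\mathcal M_2$ of cost $O(n\log n)$ that always returns a base of value at least $\beta Z$.*

PROOF. Choose $L$ and $0<\varepsilon\le1/4$ with $1-g_H/2-2\varepsilon>\beta$, and put $\eta=3^{-2L-1}\varepsilon$. Targets are handled as above. Call a base *acceptable* if its shortfall is at most $(g_H/2+2\varepsilon)V$. Start with the set $\Gamma$ of all bases, and repeat the following step while $\Gamma\ne\emptyset$.

Two nonloops form a base exactly when they lie in different parallel classes. Divide the classes into a left and a right side so that the set $\Gamma'$ of members of $\Gamma$ meeting both sides has size at least $|\Gamma|/2$. This is possible because a random division achieves it on average. Draw $a_1,\dots,a_{L+1},b_1,\dots,b_{L+1}$ independently, each $a_i$ as the left element and each $b_j$ as the right element of a uniform member of $\Gamma'$. If the base $\{a_1,b_1\}$ is acceptable, return it. Otherwise delete the bases excluded by any of the sets

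$$X_{ij}=\{a_1,\dots,a_i,b_1,\dots,b_j\},\qquad 0\le i,j\le L.$$

A step uses $O(n)$ function values. If $V\le Z$, the process can end only with an acceptable base.

Suppose that an independent uniform member of $\Gamma'$ is excluded by one of these sets with probability less than $\eta$. Let $U_0(i,j)$ be the expectation of $u(X_{ij})$ for $i,j\le L+1$. A test can fail by at most $V$, so

$$U_0(i+1,j)+U_0(i,j+1)\le U_0(i,j)+\eta V,\qquad i,j\le L.$$

Therefore $U_0(i,j)+3^{-i-j}\varepsilon V$ satisfies the hypotheses of Lemma 2.2, and $U_0(1,1)\le(g_H/2+\varepsilon)V$. By Markov's inequality, $\{a_1,b_1\}$ is acceptable with probability at least $\varepsilon$.

Again regard $\Gamma$ as emptied on return. Whether or not the supposition holds, a step multiplies the expected size of $\Gamma$ by at most $1-\eta/2$. The expected number of steps is thus $O(\log n)$. ∎

## 3. Functions that conceal a base

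Take disjoint sets $N_1,\dots,N_K\subseteq N$ of size $\nu=\lfloor n/K\rfloor\ge L$, called *parts*. We use the partition matroid whose bases contain one element of each part. Any remaining elements are loops, and our functions ignore them.

A *facet* is a base with one element removed. A family $\mathcal F$ of facets is *$L$-sparse* if every set with exactly $L$ elements in each part contains a base that has no facet in $\mathcal F$.

For a family $\Gamma$ of bases, we shall construct a function $z$, functions $z_O$ for $O\in\Gamma$, and a number $\rho$ with the following properties. Only these properties are used in §4.

PROPERTY 1: $z$ and the $z_O$ are submodular and nondecreasing, and vanish at $\emptyset$.

PROPERTY 2: $z_O(O)=1$ and $z_O\le1$.

PROPERTY 3: $z(B)=\rho$ for every base $B$.

PROPERTY 4: $z_O(S)=z(S)$, unless $O\subseteq S$ and $S$ has at most $L$ elements in each part.

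**THEOREM 3.1.** *Such functions exist in each of the following cases.*

(a) *$K\ge2$, $\Gamma$ consists of all bases, and $\rho\le1-(g_H-2^{-H})/K$.*

(b) *$K\ge3$, $\mathcal F$ is $L$-sparse, $\Gamma$ consists of the bases all of whose facets are in $\mathcal F$, and $\rho=1-g_H/K$.*

By Lemma 2.1(a), the value of $\rho$ in case (b) is strictly *below* $\beta_K$. We give the formulas here and verify them in the Appendix.

Call a chain $v$ *regular* if $v_H\equiv1$ and, for each $s<H$, there is a number $\sigma_s\in[0,v_{s+1}(0)]$ such that

$$v_s(m_s+1)=v_{s+1}(m_s),\qquad v_s(j)=v_s(j+1)+\max\{v_{s+1}(j),\sigma_s\}\quad(0\le j\le m_s). \tag{3.1}$$

Every successive choice of such numbers $\sigma_s$ defines a chain.

**LEMMA 3.1.** *For every length $H$, some regular chain has $v_0(1)/v_0(0)=g_H$.*

This too is proved in the Appendix. Fix such a chain and put $P=v_0(1)$ and $R=v_0(0)$. Since $v_s(m_s)\ge2v_{s+1}(m_s)$, we have $R\ge P\ge2^H$.

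We extend the recursion (3.1) to all $y\in\{0,\dots,L\}^{K-1}$, taken up to order. Let $m(y)$ be the least coordinate of $y$, and let $Ty$ result from raising one least coordinate by one. Put $\sigma(y^s)=\sigma_s$, and $\sigma(y)=0$ for all other $y$. Starting from $W_{y^H}\equiv1$, define, with $m=m(y)$,

$$W_y(m+1)=W_{Ty}(m),\qquad W_y(j)=W_y(j+1)+\max\{W_{Ty}(j),\sigma(y)\}\quad(0\le j\le m). \tag{3.2}$$

Thus $W_{y^s}=v_s$. Let $U$ be the symmetric function on nonnegative integer $K$-vectors that vanishes outside the cube $Q=\{0,\dots,L\}^K$ and is given on $Q$ by

$$U(j,y)=W_y(j),\qquad j\le m(y). \tag{3.3}$$

| $x_2\backslash x_1$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| 0 | 98 | 49 | 18 | 5 | 0 |
| 1 | 49 | 31 | 13 | 4 | 0 |
| 2 | 18 | 13 | 8 | 3 | 0 |
| 3 | 5 | 4 | 3 | **2** | 0 |
| 4 | 0 | 0 | 0 | 0 | 0 |

FIGURE 1. The function $U$ for $K=2$, $L=3$.

As Figure 1 illustrates, $U$ fails to be convex along the coordinate directions only at the corner $(L,\dots,L)$, and there by one unit. Sparsity lets us repair this defect without lowering the shortfall of any base.

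In case (a) call every base *marked*. In case (b) call a base marked if it has no facet in $\mathcal F$. Let $x(S)=(|S\cap N_1|,\dots,|S\cap N_K|)$. Put $\chi(S)=1$ if $x(S)\in Q$ and $S$ contains a marked base, and $\chi(S)=0$ otherwise. Define

$$u_0(S)=U(x(S))-\chi(S),\qquad u_1(S)=\begin{cases}(K-|S|)R,&|S|<K,\\ u_0(S),&|S|\ge K.\end{cases} \tag{3.4}$$

In case (a) let $u=u_1$. In case (b) obtain $u$ from $u_1$ by adding $1$ at each marked base and $2$ at each facet outside $\mathcal F$. Finally put

$$z(S)=1-\frac{u(S)}{KR},\qquad z_O(S)=\begin{cases}1,&O\subseteq S,\\ z(S),&\text{otherwise.}\end{cases} \tag{3.5}$$

## 4. The cost of a prescribed performance measure

We first convert Theorem 3.1 into a count of function values, and then show that sparse families can leave many bases in $\Gamma$.

**LEMMA 4.1.** *Suppose that Properties 1–4 hold for a nonempty family $\Gamma$. Then an algorithm with performance measure at least $\beta$ has cost at least $((\beta-\rho)|\Gamma|-1)/L^K$.*

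PROOF. Let $r$ be the expected number of requests made on $z$. Choose $O$ uniformly from $\Gamma$, and run the algorithm on $z$ and on $z_O$ with the same random choices. By Property 4, any one set distinguishes $z$ from at most $L^K$ of the functions $z_O$. So, except with probability at most $(L^Kr+1)/|\Gamma|$, the two runs coincide and return an independent set other than $O$. Such a set has value at most $\rho$ under $z_O$, while the optimum is $1$. Hence $\beta\le\rho+(L^Kr+1)/|\Gamma|$. ∎

**LEMMA 4.2.** *Let $K,L\ge3$. For all large $\nu$ there is an $L$-sparse family $\mathcal F$ such that at least $\frac12\nu^{K-2K^2/L^{K-2}}$ bases have all their facets in $\mathcal F$.*

PROOF. Put each facet in $\mathcal F$ independently with probability $\pi=\nu^{-2K/L^{K-2}}$. Let $\Gamma$ be the family of bases in question. Its expected size is $\pi^K\nu^K$, and its size never exceeds $\nu^K$.

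A set with $L$ elements in each part contains $L^K$ bases and $KL^{K-1}$ facets, and each of these facets lies in $L$ of these bases. If every one of the bases has a facet in $\mathcal F$, then at least $L^{K-1}$ of the facets are in $\mathcal F$. The probability that $\mathcal F$ is not $L$-sparse is therefore at most

$$\nu^{KL}\,2^{KL^{K-1}}\,\pi^{L^{K-1}}=2^{KL^{K-1}}\nu^{-KL}.$$

This is $o(\pi^K)$, because $L^{K-1}>2K$. The sparse outcomes thus contribute $(1-o(1))\pi^K\nu^K$ to the expectation of $|\Gamma|$, and one of them has the required size. ∎

We can now determine where complete enumeration becomes necessary.

**THEOREM 4.1.** *Let $K\ge2$. For every $\beta<\beta_K$ there is a $\delta>0$ such that performance $\beta$ over $\mathcal M_K$ can be had at cost $O(n^{K-\delta})$. For every $\beta>\beta_K$ the cost is $\Omega(n^K)$, even on partition matroids. When $K=2$ the threshold is $(1+1/e)/2$, and every smaller ratio can be had at cost $O(n\log n)$.*

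PROOF. If $\beta<\beta_K$, then $\beta<1-g_H/K$ for large $L$, and Theorem 2.1 applies. If $\beta>\beta_K$, take $L$ so large that $\beta_K+2^{-H}/K<\beta$. Theorem 3.1(a) then has $\rho<\beta$ and $|\Gamma|=\nu^K$, and Lemma 4.1 applies. The last statement follows from Lemma 2.1(b) and Theorem 2.2. ∎

In rank two, then, the cost jumps from nearly linear to quadratic. Our main result says that in higher rank the exponent has no jump at $\beta_K$.

**THEOREM 4.2.** *For each $K\ge3$ there are constants $C_1,C_2>0$ such that, for all small $\varepsilon>0$,*

$$\frac{C_1}{(\log(1/\varepsilon))^{K-1}}\ \le\ K-c_K(\beta_K-\varepsilon)\ \le\ \frac{C_2}{(\log(1/\varepsilon))^{(K-2)/2}}.$$

*Consequently $c_K$ takes infinitely many values in the open interval $(K-1,K)$. The same is true when $\mathcal M_K$ is restricted to partition matroids.*

PROOF. For the left inequality, take the least $L\ge3$ with $2^{-H}\le\varepsilon$. Then $L=O(\log(1/\varepsilon))$, and Lemma 2.1(a) gives $1-g_H/K>\beta_K-\varepsilon$. By Theorem 2.1,

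$$K-c_K(\beta_K-\varepsilon)\ge 1/(2^KL^{K-1}+1).$$

For the right inequality, take the largest $L$ with $2^{-CH^2}>K\varepsilon$. For small $\varepsilon$ we have $L\ge3$ and $L=\Omega(\sqrt{\log(1/\varepsilon)})$. Now Lemma 2.1(a) gives $1-g_H/K<\beta_K-\varepsilon$. Apply Theorem 3.1(b) to the family of Lemma 4.2. By Lemma 4.1, performance $\beta_K-\varepsilon$ costs $\Omega(n^{K-2K^2/L^{K-2}})$ on partition matroids.

Thus $c_K(\beta_K-\varepsilon)$ is less than $K$ and tends to $K$ as $\varepsilon\to0$. It must take infinitely many values in $(K-1,K)$. ∎

## 5. Discussion

The nonintegral exponents come from a problem of extremal hypergraph theory. To exclude a base at a ratio close to $\beta_K$, our algorithm needs a large box among the surviving bases. A family of density $n^{-\delta}$ must contain such a box when $\delta$ is small enough, and need not when $\delta$ is larger. Since $g_H>\gamma_K$ for every $H$, no one size of box serves all ratios below $\beta_K$.

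Partial enumeration does not explain the threshold. If one guesses $K-2$ elements and applies Theorem 2.2 to the contraction, the usual analysis gives ratios up to $1-\gamma_2/K$. For $K\ge3$ this is less than $\beta_K$, because $\gamma_K\le5/8<1-1/e$.

The proof of Theorem 2.1 does not use the exchange axiom. So $\beta_K$ is also the threshold for maximization over an arbitrary known family of $K$-element sets, and partition matroids are a worst case.

The results have limits. We have counted only function values, and a direct implementation of §2 spends time $n^{O(KL)}$ in sampling boxes. Our algorithms are randomized, so for deterministic algorithms only the lower bounds have been established. We have not found any nonintegral value of $c_K$ exactly. Nor do we know whether $c_K$ is locally a step function below $\beta_K$, or whether it takes nonintegral values below $K-1$.

## Appendix

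PROOF OF LEMMA 3.1. Let $w$ be a chain with $w_0(0)=1$ and $w_0(1)=g_H$. We show by downward induction on $s$ that there are functions $v_s,\dots,v_H$ as in (3.1), and a number $\theta\ge0$, such that

$$\theta v_s(j)\le w_s(j)\quad\text{for }j\le m_{s-1},\quad\text{with equality at }j=m_{s-1}.$$

For $s=0$ this proves the lemma. For $s=H$ take $\theta=w_H(m_{H-1})$.

Assume the statement for $s+1$, and put $m=m_s$ and $k=m_{s-1}\le m$. For $\tau\ge0$ let $\theta_\tau=\max\{\theta,\tau/v_{s+1}(0)\}$. Let $f_\tau$ have the value $\theta_\tau v_{s+1}(m)$ at $m+1$, and the drop $\max\{\theta v_{s+1}(j),\tau\}$ at each $j\le m$. Then $f_\tau=\theta_\tau v_s$, where $v_s$ is given by (3.1) with $\sigma_s=\tau/\theta_\tau$ (or $\sigma_s=0$ if $\theta_\tau=0$).

By (2.2) and (2.3), $f_0\le w_s$. As $f_\tau(k)$ is continuous and unbounded in $\tau$, we can choose $\tau$ with $f_\tau(k)=w_s(k)$. Since $f_\tau(m+1)\ge w_s(m+1)$, the drops of $f_\tau$ at $k,\dots,m$ have sum at most that of the drops of $w_s$. By convexity $\tau$ is then at most the drop of $w_s$ at $k$, and hence at every $j<k$. Together with (2.2), this shows that at each $j<k$ the drop of $f_\tau$ is at most that of $w_s$. So $f_\tau\le w_s$ on $\{0,\dots,k\}$, and the induction continues with $\theta_\tau$. ∎

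PROOF OF LEMMA 2.1. (a) Take the chain of Lemma 3.1, subtract $1$ from all its values, and extend it by zeros. This gives chains of every greater length. Hence

$$\gamma_K\ge(P-1)/(R-1)\ge g_H-1/R\ge g_H-2^{-H}.$$

Next we prove $g_H>g_{H+1}$. Let $v$ be an optimal regular chain of length $H+1$. The functions $v_0,\dots,v_H$ are positive and strictly decreasing. By downward induction on $s$ we construct the final portion $w_s,\dots,w_H$ of a chain of length $H$, with

$$w_s(j)\le v_s(j)\quad(j<m_{s-1}),\qquad w_s(m_{s-1})>v_s(m_{s-1}). \tag{A.1}$$

For $s=H$, restrict $v_H$ to $\{0,\dots,m_{H-1}\}$ and raise its last value slightly.

Given $w_{s+1}$, define $w_s(m_s+1)$ by (2.3). At each $j\le m_s$ give $w_s$ the drop $\max\{v_s(j)-v_s(j+1),\,w_{s+1}(j)\}$. Conditions (2.1) and (2.2) hold. By (A.1) for $s+1$, the drops at $j<m_s$ are those of $v_s$. Therefore $w_s=v_s+\eta$ on $\{0,\dots,m_s\}$ for a constant $\eta>0$. Put $k=m_{s-1}$, and multiply $w_s,\dots,w_H$ by $v_s(k-1)/(v_s(k-1)+\eta)$. Because $v_s(j)/(v_s(j)+\eta)$ is strictly decreasing in $j$, (A.1) now holds for $s$. At $s=0$ it gives $g_H>g_{H+1}$.

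The linear program for $g_H$ has $O(H^2)$ variables, integer data, and constraint rows of Euclidean length at most $\sqrt6$. By Cramer's rule and Hadamard's inequality, $g_H$ is rational with denominator $2^{O(H^2)}$. So $g_H-\gamma_K\ge g_H-g_{H+1}\ge2^{-CH^2}$.

(b) Here $m_s=s+1$. For $i\ge2$ put

$$\mu_i=\int_0^1t(1-t)^{i-2}e^t\,dt,\qquad \lambda_i=\int_0^1t^2(1-t)^{i-2}e^t\,dt.$$

Both sequences decrease to zero, and $\mu_2=1$, $\lambda_2=e-2$. Moreover

$$\mu_{i+1}=\mu_i-\lambda_i,\qquad 2\mu_{i+1}=(i-1)\lambda_i-\lambda_{i+1}. \tag{A.2}$$

The second identity comes from integrating the derivative of $t^2(1-t)^{i-1}e^t$.

Take a chain with $w_0(0)=1$ and $w_0(1)=g_H$. Write $a_i=w_{i-1}(0)$ and $p_i=w_{i-1}(i-1)$. By (2.3) and (2.2), $w_{i-1}(i+1)=p_{i+1}$ and $w_{i-1}(1)\le a_i-a_{i+1}$. For $2\le i\le H$, convexity of $w_{i-1}$ on $[0,i+1]$ and on $[1,i+1]$ gives

$$(i+1)p_i\le2a_i+(i-1)p_{i+1},\qquad ip_i\le2(a_i-a_{i+1})+(i-2)p_{i+1}.$$

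Add these with weights $(\lambda_i-\lambda_{i+1})/2$ and $\lambda_{i+1}/2$. By (A.2) the result is

$$\mu_ip_i-\lambda_ia_i\le\mu_{i+1}p_{i+1}-\lambda_{i+1}a_{i+1}.$$

Hence $p_2-(e-2)a_2\le\mu_{H+1}$. But $p_2=w_0(2)\ge2g_H-1$ and $a_2\le1-g_H$. So $eg_H\le e-1+\mu_{H+1}$, and $\gamma_2\le1-1/e$.

Conversely, put $A_1=e$ and $A_i=\mu_i/(i-2)!$ for $i\ge2$. From (A.2), and directly when $i=1$,

$$A_i-(i+1)A_{i+1}=A_{i+1}-iA_{i+2}=\lambda_{i+1}/(i-1)!\ge0.$$

Thus $w_{i-1}(j)=A_i-jA_{i+1}$ defines chains of every length, with $w_0(1)/w_0(0)=1-1/e$.

(c) Let $H\ge K$ and $\phi(r)=(1+r)/(2+r)$. This function is increasing and maps $F_{2i-1}/F_{2i}$ to $F_{2i+1}/F_{2i+2}$. For $s\le K-2$ we have $m_s=1$. If $w_{s+1}(1)\le rw_{s+1}(0)$ with $r\ge0$, then

$$2w_s(1)-w_s(0)\le w_s(2)=w_{s+1}(1)\le r\,(w_s(0)-w_s(1)), \tag{A.3}$$

so $w_s(1)\le\phi(r)w_s(0)$. Starting with $r=1=F_1/F_2$ and applying this $K-1$ times gives the upper bound.

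For the lower bound take the regular chain with $\sigma_s=v_{s+1}(0)$ for all $s$. Its functions are affine, and (A.3) holds with equality for $r=v_{s+1}(1)/v_{s+1}(0)$. Since $v_{K-1}$ is affine and nonnegative on $\{0,1,2,3\}$, we have $v_{K-1}(1)/v_{K-1}(0)\ge2/3=F_3/F_4$. Now apply $\phi$ a total of $K-1$ times. ∎

PROOF OF THEOREM 3.1. By induction from (3.2), every $W_y$ is nonincreasing, convex and at least $1$. It follows that $U\ge2$ on $Q$.

I. *Comparison of $W_y$ with $W_{Ty}$.* With $m=m(y)$ we claim

$$W_{Ty}(j)\le W_y(j+1)\quad(j\le m),\qquad W_y(j)\le2W_y(j+1)\quad(j<m). \tag{A.4}$$

Assume the second inequality for $Ty$; it is trivial for $y^H$. The first inequality is an equality at $j=m$. For $j<m$, downward induction on $j$ gives

$$W_y(j+1)\ge W_y(j+2)+W_{Ty}(j+1)\ge2W_{Ty}(j+1)\ge W_{Ty}(j).$$

Also $\sigma(y)\le W_y(m)\le W_y(j+1)$ for $j<m$. So the drop of $W_y$ at $j$ is at most $W_y(j+1)$, which is the second inequality for $y$. From (3.2) and (A.4),

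$$W_y(j)\ge W_y(j+1)+W_{Ty}(j)\ge2W_{Ty}(j),\qquad j\le m. \tag{A.5}$$

II. *Comparison of vectors with equal sums.* List the integers $y_i,y_i+1,\dots,L-1$ for all coordinates $i$, and let $\Lambda(y)$ be the combined list in nondecreasing order. It determines $y$. If it is nonempty, its first entry is $m(y)$, and deleting that entry gives $\Lambda(Ty)$. Write $y\preceq\tilde y$ if the two lists have equal length and $\Lambda(y)\le\Lambda(\tilde y)$ term by term.

Raising any coordinate $y_k<L$ deletes one entry of the list, so $y+\mathbf e_k\preceq Ty$. No integer occurs more than $K-1$ times in a list, so $\Lambda(y^s)$ is termwise the largest list of its length. In particular $y\preceq\tilde y$ implies $\sigma(y)\le\sigma(\tilde y)$. We claim that

$$y\preceq\tilde y\quad\text{implies}\quad W_y(j)\le W_{\tilde y}(j)\quad\text{for }j\le m(y)+1. \tag{A.6}$$

Use induction on the length of the lists. If they are empty, $y=\tilde y$. Otherwise $Ty\preceq T\tilde y$ and $m=m(y)\le m(\tilde y)$. By induction and (A.4),

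$$W_y(m+1)=W_{Ty}(m)\le W_{T\tilde y}(m)\le W_{\tilde y}(m+1).$$

By induction and (3.2), the drop of $W_y$ at each $j\le m$ is at most that of $W_{\tilde y}$. This proves (A.6).

III. *The function $U$.* We show that (2.5) holds for all $x$ and all $i\ne k$. We also show that (2.4) holds for $i=k$, except when $x+\mathbf e_i=(L,\dots,L)$, where it fails by at most $1$.

Both statements are trivial for $x\notin Q$. Let $x=(j,y)\in Q$ with $j\le m(y)$. For $k\ge2$ we have $U(x+\mathbf e_k)\le W_{Ty}(j)$, either by (A.6) or because $x+\mathbf e_k\notin Q$. Moreover $U(j',y)=W_y(j')$ for all $j'\le m(y)+1$, since $(m(y)+1,y)$ is a rearrangement of $(m(y),Ty)$. The single exception is $y=(L,\dots,L)$, $j'=L+1$, where $U$ is $0$ and $W_y$ is $1$.

Now (A.5) gives (2.5), and it also gives $U(x)\ge2U(x+\mathbf e_k)$ for $k\ge2$. The latter implies (2.4) for $i=k\ge2$, and by symmetry for $i=k=1$ when $j=m(y)$. When $j<m(y)$, the case $i=k=1$ is the convexity of $W_y$, with the stated exception.

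We record three consequences. First, $U$ is nonincreasing, by (2.5). Second, $U(x)\le R$ when the coordinates of $x$ sum to $K-1$, by (A.6) with $\tilde y=y^0$. Third, if $K\ge3$, then (2.5) and symmetry give

$$U(2,\dots,2)\ge2U(3,2,\dots,2)\ge4U(3,3,2,\dots,2)\ge8. \tag{A.7}$$

IV. *The function $u_0$.* For a set function $f$, a set $S$, and distinct $a,b\notin S$, consider

$$f(S)+f(S+a+b)\ge f(S+a)+f(S+b), \tag{A.8}$$

$$f(S)\ge f(S+a)+f(S+b). \tag{A.9}$$

If $f\ge0$, then (A.9) implies (A.8). If (A.8) always holds, then $-f$ is submodular.

Say that $S$ is *inside* if $x(S)\in Q$. Among inside sets $\chi$ is nondecreasing, so $u_0$ is nonnegative and nonincreasing.

*Case A. $a$ and $b$ lie in different parts.* If neither $S+a$ nor $S+b$ is inside, (A.9) is trivial for $u_0$. Otherwise $\chi(S)\le\chi(S+a)+\chi(S+b)$, and (A.9) follows from III.

*Case B. $a$ and $b$ lie in the same part.* If $S+a$ is not inside, neither is $S+b$, and (A.8) is trivial. Otherwise $S$, $S+a$ and $S+b$ are all inside. A base contained in $S+a+b$ is contained in $S+a$ or in $S+b$. Therefore

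$$\chi(S+a)+\chi(S+b)-\chi(S)-\chi(S+a+b)\ge0.$$

With III this gives (A.8), unless $x(S+a)=(L,\dots,L)$. In that event both $S+a$ and $S+b$ contain marked bases; in case (b) this is where $L$-sparsity is used. Since $S+a+b$ is not inside, the displayed expression is at least $1$. This covers the defect in III, so (A.8) holds here too.

V. *The functions $u_1$ and $u$.* By III, $u_1\ge u_0$ on sets of size $K-1$. So $u_1$ is nonincreasing, and the conclusions of IV hold for $u_1$ when $|S|\ge K-1$. When $|S|=K-2$, (A.9) holds with equality. When $|S|<K-2$, (A.8) holds with equality.

In case (b) some values are then raised. This can harm (A.8) or (A.9) only if $S+a$ or $S+b$ is raised.

*Case A. One of them is a marked base.* Then $S$ is a facet outside $\mathcal F$. The left side gains at least $2$ and the right side at most $2$.

*Case B. One of them is a facet outside $\mathcal F$.* Then $|S|=K-2$ and $u(S+a)+u(S+b)\le u(S)+4$. The set $S+a+b$ has $K$ elements, at most two in each part. By (A.7), $u(S+a+b)\ge7$, and (A.8) holds.

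The function $u$ is still nonincreasing, because $R\ge2$ and all facets of a marked base are raised.

In both cases of the theorem, then, $u$ is nonnegative and nonincreasing and satisfies (A.8). It also satisfies (A.9) whenever $O\in\Gamma$, $a,b\in O$ and $O\setminus\{a,b\}\subseteq S$. Indeed, $a$ and $b$ lie in different parts, and if $|S|=K-2$ then $S+a$ and $S+b$ are facets of $O$, which are not raised.

VI. *The four properties.* Let $u_O$ be $0$ on the supersets of $O$ and equal to $u$ elsewhere. It is nonincreasing, and we check (A.8) for it. If $O\not\subseteq S+a+b$, the inequality is that for $u$. If $O\subseteq S+a$ or $O\subseteq S+b$, it reduces to monotonicity. Otherwise $a,b\in O$ and $O\setminus\{a,b\}\subseteq S$, and it is the instance of (A.9) just established. As $u(\emptyset)=KR$ and $z_O=1-u_O/(KR)$, Properties 1 and 2 follow.

For every base $B$ we have $u(B)=P-1$ in case (a) and $u(B)=P$ in case (b). Since $P/R=g_H$ and $R\ge2^H$, this gives Property 3 with the stated $\rho$. Finally, if $S$ contains $O$ and is not inside, then $u(S)=0$. This gives Property 4. ∎
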